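# Randomised Parallel Reverse Search for Parametric Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Reverse search lists the $N$ critical regions of a lexicographically perturbed (multi)parametric linear program (pLP) in time linear in $N$ and memory independent of $N$. Its parallel speed-up, however, is limited by a tree whose height can be exponential. This paper removes that limit. Consider a perturbed pLP with rational data of bit length $L$, any number of parameters, and a finite optimum throughout its parameter set. For every $p$, a randomised algorithm on $p$ communicating processors reports each region exactly once, in expected time $(N/p+1)\,\mathrm{poly}(L)$ and with $\mathrm{poly}(L)$ bits of memory per processor.

If the regions may be stored, then $5N/p+\mathrm{poly}(L)$ rounds of ordinary neighbour computations or point locations suffice in expectation, with $\mathrm{poly}(L)$ further time. This second bound extends to positive semidefinite parametric linear complementarity problems in general position.

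## I. INTRODUCTION

A model predictive controller for a linear system with polyhedral constraints and a piecewise linear cost can be computed before it is deployed. The control law is affine on each of finitely many polyhedra, called critical regions, and the off-line task is to list them [2]. In dual form the problem is the pLP

$$J(x)=\min_\lambda\{(Ex+c)^T\lambda \mid A\lambda=b,\ \lambda\ge 0\},\qquad x\in\mathcal X, \tag{1}$$

where $A\in\mathbb Q^{m\times n}$ and $\mathcal X\subset\mathbb R^d$. The number $N$ of regions can be exponential in the bit length $L$ of the data.

Jones and Maciejowski [1] applied the reverse search of Avis and Fukuda [3] to the lexicographically perturbed problem. With $e\triangleq n-m$, their method solves $\mathcal O(e^2N)$ linear programs and keeps no list of regions. They observed that $p$ processors give a speed-up of $p$ if the search tree is balanced, and that balance is not guaranteed. Later codes achieve good speed-ups in experiments [5], [6], and any tree can be scheduled in time proportional to its size divided by $p$, plus its height [7]. For a pLP the height is a real obstacle, because the adjacency graph itself can be a path of exponential length [8]. No pivot rule or load-balancing scheme then helps.

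We prove that the speed-up can nevertheless be guaranteed, for the same problems and the same regions as in [1].

1. With $\mathrm{poly}(L)$ bits per processor, the regions can be listed in expected time $(N/p+1)\,\mathrm{poly}(L)$ (Theorem 1).
2. With a shared table of regions, each processor needs to solve only $\mathcal O(eN/p)+\mathrm{poly}(L)$ linear programs in expectation (Theorem 2).

The degrees of the polynomials do not depend on $d$. Randomness affects the running time but never the set of regions reported.

The new ingredient is a measure of progress. Fix a root point, and call the fraction of rays from it that meet a region the *aperture* of that region. A ray that reaches an undiscovered region has left the discovered ones through some facet, and this facet belongs to an undiscovered region. Hence, if all undiscovered regions have small aperture, so do all these facets. Polynomially many random rays through each facet then find every region of nearly maximal remaining aperture, however distant it is in the graph. That maximum can be halved only polynomially often.

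Section II fixes the assumptions and Section III develops the geometry of rays. The algorithm is given in Section IV and analysed in Section V. Section VI treats the use of a table and complementarity problems, and Section VII gives an example.

## NOTATION

We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $L$. A rational object is *short* if its bit length is $\mathrm{poly}$. Polynomial-time linear programming and the usual size bounds for rational polyhedra [20] are used freely. A number $y$ is *within a factor* $\gamma$ of $z$ if $z/\gamma\le y\le\gamma z$.

For a sum $Y$ of independent indicators with mean $\mu\le\mu'$, and for $0<\epsilon\le1$, Chernoff's bounds are

$$\Pr[|Y-\mu|>\epsilon\mu]\le2\exp(-\epsilon^2\mu/3),\qquad \Pr[Y\ge2\mu']\le\exp(-\mu'/3). \tag{2}$$

## II. PRELIMINARIES

### A. Parametric Linear Programming

We assume throughout that:

- the data are rational and $\operatorname{rank}A=m$;
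- $\mathcal X$ is a full-dimensional polytope, given by inequalities, on which $J$ is finite;
- $b$ has been lexicographically perturbed [4], so that $A_{*,B}^{-1}b>0$ for every feasible basis $B$.

A short rational perturbation has the same feasible bases as the symbolic one, so we take $b$ to be rational. The unbounded parameter sets allowed in [1] are covered by intersecting $\mathcal X$ with a short box that meets the interior of every region. Nothing is assumed about dual degeneracy.

Let $\lambda^B$ be the basic solution of a feasible basis $B$. Put $\ell_B(x)\triangleq(Ex+c)^T\lambda^B$, and let $\bar c_B(x)\in\mathbb R^e$ be the vector of reduced costs. By primal non-degeneracy,

$$\mathcal R_B\triangleq\{x\in\mathcal X\mid\bar c_B(x)\ge0\}=\{x\in\mathcal X\mid J(x)=\ell_B(x)\}. \tag{3}$$

*Definition 1:* A *region* is a full-dimensional set $\sigma=\mathcal R_B$, and $N$ is the number of distinct regions. Two regions are *neighbours* if their intersection has dimension $d-1$. A *wall* is a hyperplane on which a non-constant reduced cost of some basis vanishes, or on which an inequality of $\mathcal X$ is tight.

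A region is stored with a defining basis and is named by the affine function $\ell_\sigma\triangleq\ell_B$. All walls are short, and every facet of a region lies in a wall.

Given a short point $y$ and a family of short hyperplanes, the point

$$y+(\theta,\theta^2,\dots,\theta^d) \tag{4}$$

avoids the whole family when $\theta=2^{-\mathrm{poly}}$ is small enough. Indeed, a short non-zero polynomial has no positive root that small. In this way we choose a short *root point* $x_0\in\mathcal X$ on no wall. Its region is $\sigma_0$.

*Lemma 1:* The following hold, and all computations take polynomial time.

1. The regions cover $\mathcal X$ and have disjoint interiors, and $N\le2^n\le 2^L$.
2. If $x$ is interior to a region, that region, $\mathrm{locate}(x)$, is found by one LP.
3. A region has at most $e$ neighbours. Their list, $\mathrm{neighbours}(\sigma)$, is found by at most $2e$ LPs.
4. For $\sigma\ne\sigma_0$, let $\mathcal G(\sigma)$ be the neighbour $\tau$ that minimises $\ell_\tau(x_0)$, with ties broken by name. Then $\mathcal G$ is the parent function of a spanning tree $\mathcal T$ of the regions, rooted at $\sigma_0$.

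*Proof:* By (3), the regions are the projections of the upper facets of the polyhedron $\{(x,z)\mid x\in\mathcal X,\ z\le J(x)\}$. This gives 1) and shows that the regions meet face to face.

If $B$ is optimal at an interior point $x$ of $\sigma$, then $\ell_B\ge\ell_\sigma$ near $x$, with equality at $x$. Hence $\ell_B=\ell_\sigma$, which gives 2).

A facet of $\mathcal R_B$ that is not in the boundary of $\mathcal X$ is defined by one of the $e$ reduced costs. One LP tests whether a given reduced cost defines such a facet and, if so, finds a short point in its relative interior. A step of length $2^{-\mathrm{poly}}$ across the facet, followed by locate, gives the neighbour. This proves 3).

Finally, $\sigma$ consists of the $x\in\mathcal X$ with $\ell_\sigma(x)\le\ell_\tau(x)$ for all neighbours $\tau$. If $\sigma\neq\sigma_0$, then $x_0$ violates one of these inequalities. So $\ell_{\mathcal G(\sigma)}(x_0)<\ell_\sigma(x_0)$, which gives 4). ■

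Part 4) is a variant of the tree in [1].

### B. Model of Computation

There are $p$ synchronous processors, each with a write-only output stream and coins of any given rational bias. They communicate by broadcasts, prefix sums and sorting. With $\mathrm{poly}$ short records per processor, these operations take time polynomial in $L$ and $\log p$ on a parallel random-access machine or a hypercube [19]. We may assume $p\le2^n$, since further processors can be left idle.

### C. Volume Estimation

We use the theorem of Dyer, Frieze and Kannan [9]. Given a full-dimensional rational polytope and $\eta,\delta\in(0,1)$, a randomised algorithm returns a positive rational that is within a factor $1+\eta$ of the volume with probability at least $1-\delta$. Its time is polynomial in the length of the description, $1/\eta$ and $\log(1/\delta)$.

## III. PLP AS RAY SHOOTING

### A. Apertures

The *ray* $u$ is the set $\{x_0+tu\mid t\ge0\}$. Let $\mathcal H$ consist of the coordinate hyperplanes and the hyperplanes $\operatorname{span}(G-x_0)$, where $G$ ranges over the non-empty intersections of two distinct walls. These are short, so $|\mathcal H|\le2^{\mathrm{poly}}$. Call $u$ *generic* if it lies on none of them.

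A generic ray crosses the walls one at a time. The regions that it meets therefore form a sequence that starts at $\sigma_0$ and in which consecutive regions are neighbours. The crossing times in $\mathcal X$ are distinct and continuous in $u$, so this sequence is locally constant on the set of generic directions.

Let $\Gamma\triangleq[-1,1]^d$, and let $|\cdot|$ denote volume, scaled so that $|\Gamma|=1$.

*Definition 2:* For a polytope $P$, put $C(P)\triangleq\Gamma\cap\operatorname{cone}(P-x_0)$. The *aperture* of $P$ is $a(P)\triangleq|C(P)|$.

If $P=\{x\mid Fx\le f\}$, then

$$\operatorname{cone}(P-x_0)=\{u\mid Fu\le s(f-Fx_0)\text{ for some }s\ge0\}.$$

Eliminating the single variable $s$ gives a description of $C(P)$ in polynomial time. For a region $\sigma$, the polytope $C(\sigma)$ is thus short and full-dimensional. We can therefore fix a positive integer $K=\mathrm{poly}$ such that

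$$2^{-K}<a(\sigma)\le1\quad\text{for all regions }\sigma.$$

Set $\epsilon\triangleq1/(8K)$.

### B. Random Rays Through a Facet

The next lemma fires rays through different facets at a common density. The rate at which a region is hit then depends only on its aperture, and not on how its rays are divided among the facets.

*Lemma 2:* There are a finite set $U$ of short generic directions and a random string $\omega$ of polynomial length that defines

- a polynomial-time function $\hat a$ from regions to $[2^{-K},1]$, and
- a polynomial-time procedure $\mathrm{shot}(\tau,\tau',j)$, for neighbours $\tau,\tau'$ and $1\le j\le K$. It uses fresh coins and returns either nothing or some $u\in U$ whose ray passes directly from $\tau$ to $\tau'$.

With probability at least $1-2^{-3L}$ the string $\omega$ is *good*, meaning that the following hold for all $\sigma\ne\sigma_0$ and all $j$.

1. $\hat a(\sigma)$ is within a factor $1+\epsilon$ of $a(\sigma)$.
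2. For each $u\in U$ whose ray meets $\sigma$, let $\tau_u,\tau'_u$ be any consecutive regions on that ray with $a(\tau'_u)\le2^{2-j}$. Then

$$\sum_u\Pr[\mathrm{shot}(\tau_u,\tau'_u,j)=u]\quad\text{is within a factor }1+\epsilon\text{ of }2^{j-3}a(\sigma). \tag{5}$$

*Proof:* Divide $\Gamma$ into $2^{dg}$ congruent cubes. In each cube $q$ choose a generic point $u_q$ by applying (4) to its lowest corner, and let $U$ be the set of these points.

Call a cube *irregular* if it meets a member of $\mathcal H$. A hyperplane meets at most $d+1$ cubes of any column in the direction of the largest component of its normal. The irregular cubes therefore have total volume $\beta\le(d+1)|\mathcal H|2^{-g}$, where $|\mathcal H|$ is the number of hyperplanes. Choose $g=\mathrm{poly}$ so that $\beta\le\epsilon2^{-K}/4$. Then choose $\eta$ with $1/\eta=\mathrm{poly}$ and $(1+\eta)^{2dg+1}\le1+\epsilon/4$.

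We need volumes only of the polytopes $C(\sigma)$, and of the intersections of polytopes $C(\tau\cap\tau')$ with boxes made of grid cubes. Put $V(P)=0$ if $P$ is not full-dimensional. Otherwise let $V(P)$ be the estimate of $|P|$ computed from the irredundant, normalised and sorted inequalities of $P$, always with the same random bits $\omega$. These descriptions have length at most some $l=\mathrm{poly}$. With $\delta=2^{-3L-l-1}$, a union bound as in [11] shows that all the estimates are within a factor $1+\eta$ with probability at least $1-2^{-3L}$. Assume that they are. Clipping $V(C(\sigma))$ to $[2^{-K},1]$ gives $\hat a(\sigma)$ and proves 1).

The procedure shot samples by successive halving, as in [10]. Let $P=C(\tau\cap\tau')$. It proceeds with probability $\min\{1,2^{j-3}V(P)\}$, and otherwise returns nothing. Starting from $\Gamma$, it halves the current box $g$ times in each coordinate, choosing a half $Q$ with probability proportional to $V(P\cap Q)$. On reaching a cube $q$, it returns $u_q$ if that ray passes directly from $\tau$ to $\tau'$, and nothing otherwise.

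If $a(\tau')\le2^{2-j}$, then $|P|\le2^{2-j}$ and so $2^{j-3}V(P)\le1$. Each halving probability is within a factor $(1+\eta)^2$ of the true ratio of volumes. Hence $q$ is reached with probability within a factor $1+\epsilon/4$ of $2^{j-3}|P\cap q|$.

It remains to compare

$$\sum_{q:\ u_q\in C(\sigma)}|C(\tau_{u_q}\cap\tau'_{u_q})\cap q|\qquad\text{with}\qquad a(\sigma)=\sum_q|C(\sigma)\cap q|.$$

All rays of a regular cube meet the same sequence of regions, so a regular cube contributes equally to both sums. They therefore differ by at most $\beta\le\epsilon a(\sigma)/4$, and (5) follows. ■

### C. Moving Along a Ray

For $u\in U$, the times at which the ray crosses walls have numerators and denominators below $2^h$, for some $h=\mathrm{poly}$. Put $R\triangleq3h+1$ and give the *index* $i\in\{0,\dots,2^R-1\}$ to the point

$$x_0+(2i+1)2^{-2h-2}u.$$

None of these points lies on a wall, and distinct crossing times differ by more than $2^{-2h}$. Each region on the ray therefore contains a non-empty *block* of consecutive indices, and the block of $\sigma_0$ contains $0$. The block of a region is read off from its inequalities. The region of an index is found by locate, unless the point is outside $\mathcal X$.

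A ray can meet exponentially many regions. The next lemma organises them by dyadic jumps, in the spirit of a skip list [15].

*Lemma 3:* Fix $u\in U$. Suppose that a polynomial-time test classifies the regions as *small* or *large*, with $\sigma_0$ large. Then the small regions on the ray form a rooted forest with the following properties.

1. Every root, called a *head*, is immediately preceded on the ray by a large region.
2. Every node has at most $R$ children, and its parent and children are computable in polynomial time.
3. The height is at most $2R$.

*Proof:* Identify regions with their blocks. For a small block $I$, let $r(I)$ be the largest $s$ such that $I$ contains a multiple of $2^s$. Since $0\notin I$, we have $0\le r(I)<R$. For $0\le s\le r(I)$, let $z_s(I)$ be the last multiple of $2^s$ before $I$. Then $z_s(I)+2^s\in I$.

Take the largest $s\le r(I)$ for which the block $I'$ of $z_s(I)$ is small, and make $I'$ the parent of $I$. If there is no such $s$, then $I$ is a head, and the case $s=0$ gives 1).

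If $I'$ is the parent of $I$ through $s$, then $I$ contains the first multiple of $2^s$ after $I'$. So $I'$ has at most $R$ candidate children, and each is checked by computing its parent. This gives 2).

There are two kinds of step from $I$ to its parent $I'$.

- If $s=r(I)$, then $z_s(I)+2^s$ is an odd multiple of $2^s$. Thus $z_s(I)$ is a multiple of $2^{s+1}$, and $r(I')>r(I)$.
- If $s<r(I)$, then $z\triangleq z_{s+1}(I)$ is in a large block, so $z_s(I)=z+2^s$. The block $I'$ lies strictly between $z$ and $z+2^{s+1}\in I$. Hence $r(I')=s<r(I)$ and $z_s(I')=z$. As $z$ is in a large block, any step from $I'$ is again of the second kind.

Along a path towards a head, $r$ therefore strictly increases and then strictly decreases. This gives 3). ■

## IV. PARALLEL REVERSE SEARCH

The algorithm has two stages. *Scouting* runs a shallow branching process that places nearly the same number of tokens on every region, and keeps a sample of $p$ tokens. *Reporting* cuts the reverse search at the sampled regions and runs the pieces in parallel. Neither stage stores the set of regions seen.

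### A. Scouting

Put $\mathrm{lev}(\sigma_0)\triangleq0$. For $\sigma\neq\sigma_0$, let the *level* $\mathrm{lev}(\sigma)$ be the least $j\ge1$ with $\hat a(\sigma)\ge2^{-j}$. Levels are at most $K$, and if $\omega$ is good then

$$\mathrm{lev}(\sigma)\ge j\ge1\quad\Longrightarrow\quad a(\sigma)\le(1+\epsilon)2^{1-j}. \tag{6}$$

Let $\mathcal F(u,j)$ be the forest of Lemma 3 in which the small regions are those of level at least $j$. There are two kinds of task.

- $\mathrm{token}(\tau)$: For each neighbour $\tau'$ and each $j$ with $\mathrm{lev}(\tau)<j\le\mathrm{lev}(\tau')$, call $\mathrm{shot}(\tau,\tau',j)$ eight times. Whenever a call returns $u$ and $\tau'$ is a head of $\mathcal F(u,j)$, create $\mathrm{visit}(\tau',u,j)$.
- $\mathrm{visit}(\sigma,u,j)$: Create $\mathrm{visit}(\rho,u,j)$ for each child $\rho$ of $\sigma$ in $\mathcal F(u,j)$. If $\mathrm{lev}(\sigma)=j$, also create $\mathrm{token}(\sigma)$ with probability $2^{-j}/\hat a(\sigma)$.

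The process starts with $M\triangleq6\epsilon^{-2}(4L+K+2)$ copies of $\mathrm{token}(\sigma_0)$. Controlling a population of random searchers by cloning and thinning is an established idea [14]. Here the rates come from apertures, so no population counts are needed.

A task takes polynomial time and creates at most $\Delta\triangleq8eK+R+1$ tasks. Along a chain of tasks, successive tokens have strictly increasing levels. By Lemma 3, the depth of every task is therefore at most $D\triangleq K(2R+2)$.

*Lemma 4:* Suppose that $\omega$ is good and the process is run to completion. With probability at least $1-2^{-3L}$, every region receives between $M/2$ and $2M$ tokens, and there are at most $14KMN$ tasks in total.

*Proof:* Let $Y(\tau)$ be the number of tokens at $\tau$. We show by induction on $j$ that, outside events of small probability, $Y(\tau)$ is within a factor $(1+\epsilon)^{4j}$ of $M$ whenever $\mathrm{lev}(\tau)\le j$. This is true for $j=0$, and $(1+\epsilon)^{4K}\le\exp(1/2)<2$.

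Condition on the shots and visits with parameter less than $j$. This fixes $Y(\tau)$ at all levels below $j$, and we assume the claim for those levels. The shots with parameter $j$, each with the visits it generates, are then independent.

Let $\mathrm{lev}(\sigma)\ge j$. For each $u\in U$ whose ray meets $\sigma$, let $\tau'_u$ be the head of the tree of $\mathcal F(u,j)$ that contains $\sigma$, and let $\tau_u$ be the region just before it. Then $\mathrm{lev}(\tau_u)<j\le\mathrm{lev}(\tau'_u)$. A call $\mathrm{shot}(\tau,\tau',j)$ that returns $u$ generates one visit to $\sigma$ with parameter $j$ if $(\tau,\tau')=(\tau_u,\tau'_u)$, and none otherwise. The number of these visits is thus a sum of independent indicators with mean

$$\mu=\sum_u8\,Y(\tau_u)\Pr[\mathrm{shot}(\tau_u,\tau'_u,j)=u].$$

By (6), the estimate (5) applies. So $\mu$ is within a factor $(1+\epsilon)^{4j-3}$ of $2^ja(\sigma)M$. Using (6) again, $\mu\le6M$. By (2), there are at most $12M$ such visits, except with probability $\exp(-2M)$.

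If $\mathrm{lev}(\sigma)=j$, then $Y(\sigma)$ is also a sum of independent indicators. Its mean is $\mu2^{-j}/\hat a(\sigma)$, which is within a factor $(1+\epsilon)^{4j-2}$ of $M$ and so is at least $M/2$. By (2), $Y(\sigma)$ lies between $1-\epsilon$ and $1+\epsilon$ times its mean, except with probability $2\exp(-\epsilon^2M/6)$. Since $1-\epsilon\ge(1+\epsilon)^{-2}$, this completes the induction step.

At most $(K+1)2^L$ events were excluded, each of probability at most $2\exp(-4L-K-2)$. Their total probability is at most $2^{-3L}$. Outside them, each region carries at most $2M+12KM\le14KM$ tasks. ■

### B. Reporting

Replace each edge of $\mathcal T$ by two opposite arcs. Let the arc $(\tau,\sigma)$ be followed by $(\sigma,\rho)$, where $\rho$ comes after $\tau$ in the cyclic order, by name, of the tree neighbours of $\sigma$. This rule links all $2(N-1)$ arcs into one cycle, the *Euler tour* [12], which is the walk made by a sequential reverse search. By Lemma 1, the next arc is computable in polynomial time from the current one.

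Given a non-empty set $Z$ of regions, called *seeds*, cut the tour just before each arc that leaves a seed. The resulting *pieces* partition the tour, and at most $e$ of them begin at any one seed. Cutting a list at random elements is standard in parallel list ranking [13]. There the elements are already in memory, whereas here they have to be found by scouting.

**Algorithm 1** Parallel reverse search for pLP (1)

**Input:** The data of (1) and the number $p$ of processors

**Output:** Every region, once, with a defining basis

1. Compute $x_0$ and $\sigma_0$, and report $\sigma_0$. Draw and broadcast $\omega$.
2. Place $M$ copies of $\mathrm{token}(\sigma_0)$ in a pool.
3. While the pool is non-empty, for at most $14KM2^n+D+1$ passes:
   - Execute the $p$ deepest tasks, or all tasks if there are fewer. Replace them by the tasks they create.
   - Give each executed token a random key of polynomial length. Retain the $p$ tokens with the smallest keys so far.
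4. Let $Z$ be the set of regions of the retained tokens. Assign one processor to each seed.
5. Each processor walks the pieces that begin at its seed, and reports $\rho$ on traversing the arc $(\mathcal G(\rho),\rho)$. After each arc, the processors look up their current regions in $Z$ by sorting.

## V. COMPLEXITY

### A. Time and Space Complexity

*Theorem 1:* Under the assumptions of Section II-A, and for every $p\geq1$, Algorithm 1 always reports each region exactly once and always uses $\mathrm{poly}(L)$ bits of memory per processor. Its running time is

$$\left(\frac Np+1\right)\mathrm{poly}(L), \tag{7}$$

both in expectation and with probability at least $1-2^{-2L}$.

*Proof:* *Correctness.* The first pass executes a token, so $Z$ is non-empty. The pieces therefore partition the tour, which contains each arc $(\mathcal G(\rho),\rho)$ once.

*Memory.* Tasks of depth $k+1$ are created only in a pass that executes a task of depth $k$. That pass also executes all waiting tasks of depth $k+1$. The pool thus holds at most $p\Delta$ tasks of each positive depth, and at most $M+p\Delta D$ in all. These tasks and the retained tokens are short and are spread evenly over the processors. Step 5 needs one seed, one arc and a counter per processor.

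*Time for scouting.* A pass that executes fewer than $p$ tasks executes the whole pool, and so raises its least depth. There are at most $D+1$ such passes. Assume that $\omega$ is good and that the event of Lemma 4 occurs. Then Step 3 empties the pool within $14KMN/p+D+1$ passes, so the limit on passes does not interrupt it.

*Time for reporting.* There are at most $2MN$ tokens, so keys of polynomial length are distinct except with probability $2^{-3L}$. If they are distinct, the retained tokens are a uniformly random $p$-subset, or all of the tokens.

Put $s=\lceil20LN/p\rceil$. If the tour has fewer than $2s+2$ arcs, so does every piece. Otherwise consider a stretch of $2s$ consecutive arcs. It uses at least $s$ edges of $\mathcal T$, and so touches at least $s$ regions. By Lemma 4, these hold at least a fraction $s/(4N)$ of the tokens. The probability that none of them is a seed is at most

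$$\exp(-ps/(4N))\le\exp(-5L).$$

There are fewer than $2^{L+1}$ stretches, so all of them touch a seed, except with probability $2^{-3L}$. Deleting the first and last arcs of a piece leaves arcs that touch no seed. Hence every piece has at most $2s+1$ arcs, and Step 5 takes time $e(2s+1)\,\mathrm{poly}$.

Four events of probability at most $2^{-3L}$ were excluded, so (7) holds with probability at least $1-2^{-2L}$. In every case the running time is at most $2^n\,\mathrm{poly}$, because Step 3 is limited and the tour has fewer than $2N$ arcs. The excluded events thus add only $\mathrm{poly}$ to the expectation. ■

### B. Comparison to Existing Approaches

Writing the output takes time at least $N/p$, so (7) is optimal for every $p$ up to the factor $\mathrm{poly}(L)$. At $p=1$ it recovers the linear time and output-independent memory of [1]. At $p=N$ it gives polynomial time with total work linear in $N$. No method that reaches regions only through neighbours can do this, as Section VII shows. In the language of [1], the projected polytope whose vertices are enumerated may be non-simple, have exponentially many facets and have exponential graph diameter.

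Some earlier methods do jump between non-adjacent regions. The search of Eisner and Severance [16] is for one parameter. Its multiparametric relatives store their output and have output-polynomial bounds for fixed $d$ [17]. The output-linear method of [18] for complementarity problems stores the regions and moves by adjacency.

The polynomial in (7) includes the cost of volume estimation and is much larger than the cost per region in [1]. The next section uses memory to make this overhead additive.

## VI. EXTENSIONS

### A. Constant-Factor Efficiency with a Table

Now let the processors share a memory that holds a table $S$ of discovered regions. In a *round*, each processor makes at most one call to neighbours or locate. This is followed by a constant number of table accesses, sorts and prefix sums on $\mathcal O(e)$ records per processor. A round is thus essentially one step of an ordinary graph traversal on each processor.

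Let the ray $u\in U$ meet a region $\tau'\notin S$. The *run* from $\tau'$ is the maximal sequence of consecutive regions on the ray that starts at $\tau'$ and avoids $S$.

*Lemma 5:* A run of $\nu^*$ regions can be found, without knowing $\nu^*$, by at most $2\nu^*+R$ calls to locate, arranged in at most $(2n+1)R$ parallel steps.

*Proof:* Initially only $\tau'$ is found. A *gap* is a maximal range of indices, beyond $\tau'$ and within $\mathcal X$, that meets no found region. To *probe* a gap is to locate its middle index. This finds a new region and leaves at most two gaps, each at most half as long. A chain of nested gaps therefore has at most $R$ members.

Let $\nu\ge1$ count the found regions before the first gap. Stop if one of them is in $S$ or if no gap remains. The whole run has then been found. Otherwise $\nu\le\nu^*$, and we probe the first $k=\lceil\nu/R\rceil$ gaps, or all gaps if there are fewer. Note that $k$ never decreases.

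Consider the current first gap. Any earlier step that found a region beyond it also probed the gap that then contained it, because gaps are taken in order. There were at most $R-1$ such steps. The number $f$ of found regions therefore satisfies

$$f\le\nu+k(R-1)\le2kR$$

before each step. After the step, $f\le\nu+kR\le2\nu^*+R$, which bounds the number of calls.

At most $R$ steps probe all gaps, since each of them halves the longest gap. Every other step multiplies $f$ by at least $1+1/(2R)$. As $f\le2^n$, there are at most $2nR$ of those.

For the bookkeeping, keep the gaps in order on a stack. With each gap, store the number of found regions between it and the previous gap, and whether any of them is in $S$. A step changes $\mathcal O(k)$ records at the top, using prefix sums. ■

*Theorem 2:* Under the assumptions of Section II-A, $p$ processors with a shared table can report each region exactly once in an expected number of rounds at most

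$$\frac{5N}{p}+\mathrm{poly}(L),$$

with $\mathrm{poly}(L)$ additional time outside the rounds. The output is always correct.

*Proof:* A region is reported when it first enters $S$, and is then *open*. Initially $S=\{\sigma_0\}$. An *ordinary round* closes $p$ open regions, or all if there are fewer, and adds their neighbours to $S$. At most $N/p$ ordinary rounds close $p$ regions.

A *volley* with parameter $j$ consists of the following steps.

1. Perform ordinary rounds until fewer than $p$ regions are open.
2. In one round, list the neighbouring pairs $(\tau,\tau')$ with $\tau\in S$ and $\tau'\notin S$. Each such $\tau$ is open, so there are at most $pe$ pairs.
3. Call $\mathrm{shot}(\tau,\tau',j)$ once for each pair.
4. For all returned rays simultaneously, find the run from $\tau'$ by Lemma 5, spreading the calls of each step evenly over the processors. The regions found are stamped in the table and count as members of $S$ when the volley ends.

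The algorithm performs $36L$ volleys for each of $j=1,\dots,K$ in turn. It then performs ordinary rounds until no region is open. The adjacency graph is connected, since every region lies on a generic ray, so all regions are reported. Step 3 takes polynomial time per volley and is the only use of volume estimates.

Call a volley *sound* if $\omega$ is good and, at Step 2, every region outside $S$ has aperture at most $2^{1-j}$. Condition on the history up to Step 2 of a sound volley, and let $\sigma\notin S$. For each $u\in U$ whose ray meets $\sigma$, let $\tau_u$ be the last region of $S$ before $\sigma$ on the ray, and let $\tau'_u$ follow it. A shot that returns $u$ has $\sigma$ in its run exactly when its pair is $(\tau_u,\tau'_u)$.

The number of runs that contain $\sigma$ is thus a sum of independent indicators. Since $\tau'_u\notin S$, estimate (5) applies, and the mean $\mu_\sigma$ of this sum is within a factor $1+\epsilon$ of $2^{j-3}a(\sigma)$. In particular $\mu_\sigma\le1$, and

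$$\Pr[\sigma\text{ is found}]\ge1-\exp(-\mu_\sigma)\ge\mu_\sigma/2. \tag{8}$$

If $a(\sigma)>2^{-j}$, then $\mu_\sigma\ge1/9$. Such a region survives $36L$ sound volleys with parameter $j$ with probability at most $\exp(-4L)$. For good $\omega$, the volleys with $j=1$ are sound, and those for $j+1$ are sound if no such region survives those for $j$. Each region has its aperture in just one interval $(2^{-j},2^{1-j}]$. So, except with probability

$$2^{-3L}+2^L\exp(-4L)\le2^{-2L},$$

all volleys are sound and $S$ is complete after the last. At most one of the final ordinary rounds then closes fewer than $p$ regions. The number of rounds is always at most $2^n\,\mathrm{poly}$, so the exceptional event adds only $\mathrm{poly}$ to its expectation.

By (8), the expected total length $\sum_\sigma\mu_\sigma$ of the runs in a sound volley is at most twice the expected number of new regions it finds. A region is new only once, so the expected total over all sound volleys is at most $2N$. By Lemma 5, Step 4 of these volleys makes at most $4N+p\cdot\mathrm{poly}$ calls in expectation, in $\mathrm{poly}$ parallel steps. This takes $4N/p+\mathrm{poly}$ rounds. Adding the ordinary rounds and those of Step 2 proves the bound. ■

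By Lemma 1, each processor therefore solves $\mathcal O(eN/p)+\mathrm{poly}(L)$ linear programs in expectation.

### B. Complementarity Problems

Parametric convex quadratic programs lead to the problem

$$w-Wz=Ex+c,\qquad w,z\ge0,\qquad w^Tz=0, \tag{9}$$

with $W\in\mathbb Q^{n\times n}$ positive semidefinite. The critical region $\mathcal R_B$ of a complementary basis $B$ is the set of $x$ for which its basic solution is non-negative.

Following [18], the problem is in *general position* if the affine space $\{Ex+c\}$ meets the interior of the cone of a complementary basis whenever it meets that cone. Assume this, and that $E$ has full column rank. Then the non-empty critical regions are full-dimensional, have disjoint interiors and cover the feasible parameters [18, §3.2]. Moreover, the bases of neighbouring regions differ in at most two elements [18, Lemma 3.8 and Proposition 3.25].

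*Corollary 1:* Under these assumptions, let the data be rational and let $\mathcal X$ be a full-dimensional polytope of feasible parameters. Then Theorem 2 holds for the full-dimensional sets $\mathcal R_B\cap\mathcal X$, with $\mathcal O(n^2)$ in place of $e$ and with polynomial-time versions of locate and neighbours.

*Proof:* Sections III and VI-A use only that the facets of regions lie in short walls, together with parts 1)–3) of Lemma 1. They do not need the regions to meet face to face.

Take as walls the hyperplanes on which a non-constant basic variable vanishes, and those of $\mathcal X$. Part 1) is quoted above. Neighbours are found by testing $\mathcal O(n^2)$ candidate bases by linear programming.

For locate, general position makes all basic variables positive in the interior of $\mathcal R_B$. Any two solutions of (9) satisfy

$$0\le(z-z')^T(w-w')=-z^Tw'-z'^Tw,$$

so both products vanish. At an interior point, every solution therefore has zero non-basic variables, and the basic solution is the only one. It is found in polynomial time by convex quadratic programming [21], and its support is $B$. ■

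## VII. EXAMPLE

The following Klee–Minty cube exhibits the behaviour found by Murty [8]. Take $\mathcal X=[0,2^k-1]$ and

$$\min_{y\ge0}\ \sum_{i=1}^k(2^i-1-2x)\,y_i\quad\text{subject to}\quad y_i+2\sum_{l<i}y_l\le2^i-1,\quad i=1,\dots,k.$$

Put $t_i=y_1+\dots+y_i$. By induction $t_i\le2^i-1$, so $y_i$ and the slack of constraint $i$ sum to at least one. At a vertex, exactly one of the two vanishes for each $i$, and the problem is non-degenerate.

Thus $t_i$ equals $t_{i-1}$ or $2^i-1-t_{i-1}$ at a vertex. In both cases $t_i^2-t_{i-1}^2=(2^i-1)y_i$. The cost of a vertex is therefore $t_k^2-2xt_k$, and $t_k$ takes every integer value from $0$ to $2^k-1$.

The $N=2^k$ regions are the intervals $\{x\in\mathcal X\mid |x-t|\le1/2\}$ for these integers $t$, and they form a path. A method that discovers regions only as neighbours of known ones needs at least $(N-1)/2$ successive steps, with any number of processors. With $p=N$, Algorithm 1 takes expected time polynomial in $k$. For one parameter, bisection would also achieve this. Theorem 1 gives the same guarantee for every pLP satisfying Section II-A, whatever the number of parameters.

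## REFERENCES

[1] C. N. Jones and J. M. Maciejowski, "Reverse search for parametric linear programming," in *Proc. IEEE Conference on Decision and Control*, 2006.

[2] A. Bemporad, F. Borrelli, and M. Morari, "Model predictive control based on linear programming – the explicit solution," *IEEE Trans. Automatic Control*, vol. 47, 2002.

[3] D. Avis and K. Fukuda, "Reverse search for enumeration," *Discrete Applied Mathematics*, vol. 65, 1996.

[4] C. N. Jones, E. C. Kerrigan, and J. M. Maciejowski, "Lexicographic perturbation for multiparametric linear programming with applications to control," *Automatica*, vol. 43, 2007.

[5] D. Avis and C. Jordan, "mplrs: A scalable parallel vertex/facet enumeration code," *Mathematical Programming Computation*, vol. 10, 2018.

[6] C. Coti, D. Monniaux, and H. Yu, "Parallel parametric linear programming solving, and application to polyhedral computations," arXiv:1904.06079, 2019.

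[7] R. M. Karp and Y. Zhang, "Randomized parallel algorithms for backtrack search and branch-and-bound computation," *J. ACM*, vol. 40, 1993.

[8] K. G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming*, vol. 19, 1980.

[9] M. Dyer, A. Frieze, and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *J. ACM*, vol. 38, 1991.

[10] M. R. Jerrum, L. G. Valiant, and V. V. Vazirani, "Random generation of combinatorial structures from a uniform distribution," *Theoretical Computer Science*, vol. 43, 1986.

[11] L. Adleman, "Two theorems on random polynomial time," in *Proc. FOCS*, 1978.

[12] R. E. Tarjan and U. Vishkin, "An efficient parallel biconnectivity algorithm," *SIAM J. Computing*, vol. 14, 1985.

[13] D. R. Helman and J. JáJá, "Designing practical efficient algorithms for symmetric multiprocessors," in *Proc. ALENEX*, 1999.

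[14] D. Aldous and U. Vazirani, "'Go with the winners' algorithms," in *Proc. FOCS*, 1994.

[15] W. Pugh, "Skip lists: A probabilistic alternative to balanced trees," *Communications of the ACM*, vol. 33, 1990.

[16] M. J. Eisner and D. G. Severance, "Mathematical techniques for efficient record segmentation in large shared databases," *J. ACM*, vol. 23, 1976.

[17] F. Bökler and P. Mutzel, "Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems," in *Proc. ESA*, 2015.

[18] S. Columbano, K. Fukuda, and C. N. Jones, "An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices," arXiv:0807.2318, 2008.

[19] K. E. Batcher, "Sorting networks and their applications," in *Proc. AFIPS Spring Joint Computer Conference*, 1968.

[20] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

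[21] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 20, 1980.
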